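# Optimally Computing and Identifying do-Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

do-Shapley values divide the outcome of a Structural Causal Model (SCM) among $d$ variables by averaging over interventions. Witter et al. (2026) compute them exactly in $O(r(d+e+T))$ time, where $r$ counts irreducible sets, $e$ counts edges, and $T$ is the cost of one query. We reduce this to $O(rT)$ time, with constant overhead per irreducible set and $O(d)$ working memory, and we prove a matching lower bound on every graph. When the structural equations can be called individually, we also share work between queries and determine exactly how many calls each equation requires.

We then settle which do-Shapley values are identifiable. The known singleton criterion is sufficient for an individual feature, but it is not necessary. We give a necessary and sufficient graphical criterion and evaluate it for all features at once in near-linear time. The main step shows that non-identifiable interventional means of distinct classes never cancel in a linear combination, even when all variables are binary.

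## 1 Introduction

Explaining an outcome often means asking how it would respond if its causes were changed. An SCM answers such questions through interventions (Pearl, 2009). For an instance $\mathbf x$, a target $Y$, and a coalition of features $S\subseteq[d]$, let

$$\nu(S)=\mathbb E[Y\mid \mathrm{do}(S=\mathbf x_S)].$$

The *do-Shapley value* (Heskes et al., 2020; Jung et al., 2022) is the Shapley value of this game:

$$\phi_i=\sum_{S\subseteq[d]\setminus\{i\}}\frac{|S|!\,(d-|S|-1)!}{d!}\,\big[\nu(S\cup\{i\})-\nu(S)\big].$$

Two obstacles stand in the way of using it. The sum has exponentially many terms, and under latent confounding the data may not determine it.

Parafita et al. (2025) reduced every coalition to an *irreducible* subset with the same value. Witter et al. (2026) grouped the coalitions into $r$ classes, one per irreducible set, and obtained two results. Their Proposition 3.2 computes all do-Shapley values in $O(r(d+e+T))$ time. Their Theorem 5.1 states that $\phi_i$ is identifiable exactly when all $d$ singleton values $\nu(\{j\})$ are. To our knowledge, these are the best results for general SCMs. We improve both.

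The algorithm of Witter et al. searches the graph and evaluates the model afresh for each class. We arrange the classes as the leaves of one decision tree, which lets them share both kinds of work.

The identifiability theorem needs a correction as well as a strengthening. Take the graph $1\to2\to Y$ with a latent confounder $2\leftrightarrow Y$. The value $\nu(\{2\})$ is not identifiable. However, $\nu(\{1,2\})=\nu(\{2\})$, so

$$\phi_1=\tfrac12\big(\mathbb E[Y\mid X_1=x_1]-\mathbb E[Y]\big)$$

is identifiable. The "only if" direction therefore fails for a fixed feature. It does hold for the whole vector $\phi$, but the argument given for it passes from a non-identifiable term to a non-identifiable sum without ruling out cancellation. We rule it out.

We make three contributions.

**1. Optimal Exact Computation.** We compute all do-Shapley values with $r$ queries, $O(r)$ further operations, and $O(d)$ working memory. On every graph, $r$ queries are necessary (Theorems 3.2 and 3.3).

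**2. Optimal Use of the Structural Equations.** Given access to individual equations, we call each one the minimum possible number of times (Theorem 4.1). This can save a factor of order $d$ even when $T$ dominates the running time.

**3. A Complete Identifiability Criterion.** We characterize the identifiable features and find all of them in near-linear time, in place of $d$ runs of the ID algorithm (Theorem 5.2). We also characterize every identifiable linear function of the game (Theorem 5.3).

### 1.1 Additional Related Work

Our class weights, and the device of passing two sums up a tree, come from interventional TreeSHAP (Lundberg et al., 2020; Laberge & Pequignot, 2022). There the tree is part of the input, whereas we must generate it from the causal graph. Our branching resembles Uno's (2014) enumeration of connected subgraphs of an undirected graph in constant amortized time. Parafita et al. (2025) already scan a coalition in reverse topological order. Uribarri & Matakos (2026) prove query lower bounds for games of bounded interaction order by hiding a game from the queries. We use the same principle, with the hidden game realized on a prescribed causal graph.

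The ID algorithm is complete for a single interventional distribution (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). Building on Tian & Pearl (2002a), Jung et al. (2022) showed that do-Shapley values are identifiable if no variable has a bidirected path to one of its children. Our criterion determines which of these paths matter, and for which features. The proof draws on the parity construction of Shpitser & Pearl (2006) and on the perturbations of latent variable models in Evans (2018).

## 2 Reformulating do-Shapley Values

Let $G$ be an acyclic graph on $V=[d]\cup\{Y\}$ with $e$ directed edges, where $d\ge2$. As in prior work, every feature is an ancestor of $Y$. We number the nodes in topological order, with $Y$ last, and write $\mathrm{Pa}$ for parents. Arithmetic operations have unit cost.

We describe a class by the nodes whose equations still affect $Y$.

**Definition 2.1 (Live set).** A set $A\subseteq V$ is *live* if $Y\in A$ and every other node of $A$ has a child in $A$. Its *boundary* is $\partial A=\mathrm{Pa}(A)\setminus A$. We say that $A$ *sees* feature $i$ if $i\in A\cup\partial A$.

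Every node of a live set reaches $Y$ by a directed path inside that set. For a coalition $S$, let $A(S)$ consist of the nodes having a directed path to $Y$ that contains no node of $S$. This set is live, and for every live $A$,

$$A(S)=A\quad\Longleftrightarrow\quad \partial A\subseteq S\ \text{ and }\ S\cap A=\emptyset. \tag{1}$$

For the forward direction, a parent of $A(S)$ that is outside $S$ belongs to $A(S)$. For the converse, paths inside $A$ avoid $S$, while every path from outside $A$ to $Y$ meets $\partial A$.

The coalitions in (1) form the *class of $A$*. In the terminology of Witter et al. (2026), it has basis $\partial A$ and closure $[d]\setminus A$, so there are exactly $r$ live sets. The equations of $A$ receive the same inputs throughout the class. Hence $\nu$ is constant on it, and we denote that constant by $\nu(A)$.

Put $a=|A|-1$ and $b=|\partial A|$. Then

$$\phi_i=\sum_{A\text{ live}}w_i(A)\,\nu(A),\qquad 
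w_i(A)=\frac{a!\,b!}{(a+b)!}\cdot\begin{cases}1/b& i\in\partial A,\\ -1/a& i\in A,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

To verify this, use linearity to reduce to the indicator of one class, and add the features in uniformly random order. A feature of $\partial A$ contributes $1$ when it comes after the rest of $\partial A$ and before all features of $A$. A feature of $A$ contributes $-1$ when it comes after $\partial A$ and before the other features of $A$. All other contributions vanish. These two events have the probabilities shown in (2).

In particular, $w_i(A)\ne0$ exactly when $A$ sees $i$.

## 3 Optimally Computing do-Shapley Values

Algorithm 1 works backward from $Y$. It keeps a live set $A$, a set $B$ of features chosen for intervention, and a list $N$ of undecided parents. We initialize $\phi=0$ and call `Split`$(\{Y\},\emptyset,\mathrm{Pa}(Y),1)$.

**Algorithm 1** `Split(A, B, N, β)`

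```
a ← |A| − 1,  b ← |B|                       ▷ β = a! b! / (a+b)!
if N is empty:
    y ← ν(B)
    return (yβ/b, yβ/a)                     ▷ use 0 if a denominator is 0
j ← max N
(P1, M1) ← Split(A, B ∪ {j}, N \ {j}, β(b+1)/(a+b+1))
(P2, M2) ← Split(A ∪ {j}, B, (N \ {j}) ∪ Pa(j), β(a+1)/(a+b+1))
φ_j ← φ_j + P1 − M2
return (P1 + P2, M1 + M2)
```

The only expensive step is forming the list for the second call. The next lemma bounds the total cost of these steps. Its proof is in Appendix A.

**Lemma 3.1.** *The recursion tree of Algorithm 1 has the following properties.*

1. *Each live set $A$ occurs at exactly one leaf, and there $B=\partial A$. There are no other leaves.*
2. *The lists $N$ at the root and at all second children have total length $r-1$.*
3. *The number of edges of $G$ satisfies $e\le r-1$.*

Let $T\ge1$ bound the time to evaluate $\nu$, including the time to read the coalition.

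**Theorem 3.2.** *Algorithm 1 computes all $d$ do-Shapley values with $r$ queries and $O(r)$ further operations, for a total of $O(rT)$ time. It uses $O(d)$ words of memory beyond the graph and the oracle.*

*Proof.* On the path to the leaf of $A$, each feature of $\partial A$ is tested once and takes the first branch. Each feature of $A$ is tested once and takes the second branch. No other feature is tested. The leaf therefore contributes $w_i(A)\nu(A)$ to each $\phi_i$, as (2) requires.

There are $2r-1$ calls. Topological numbering and sorting the parent lists take $O(d+e)$ time, which is $O(r)$ because $d\le e<r$. Keep $A$ and $B$ as stacks and $N$ as a sorted doubly linked list, and undo all changes on return. The first recursive call takes $O(1)$ time to prepare. The second requires merging two sorted lists, in time linear in the size of their union. By Lemma 3.1, all merges and their reversals cost $O(r)$.

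The depth is at most $d$, and each feature enters $N$ at most once along a path. The stacks and undo records thus occupy $O(d)$ words. ∎

The number of queries cannot be reduced on any graph. Let $r_i$ be the number of live sets that see $i$. Note that $r_i=r$ for every parent $i$ of $Y$.

**Theorem 3.3.** *Fix $G$, a feature $i$, and a binary instance $\mathbf x$. Suppose an algorithm with query access to $\nu$ returns $\phi_i$ with probability at least $1-\delta$ on every binary SCM over $G$. Then on some such SCM it makes at least $(1-2\delta)r_i$ queries in expectation.*

Computing the whole vector therefore takes exactly $r$ queries without error, and $\Omega(r)$ queries with error probability $1/3$. Appendix A gives the proof.

## 4 Sharing Work Across Interventions

Theorem 3.3 treats a query as indivisible. In practice, a query is often answered by running the structural equations, and many queries give an upstream equation the same input.

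Suppose we can call each equation $v_j=f_j(v_{\mathrm{Pa}(j)})$ as a deterministic black box, at cost $T_j\ge1+|\mathrm{Pa}(j)|$. The value $\nu(S)$ is the output of $f_Y$ under the intervention. This covers the game defined by simulation with fixed noise draws: each $v_j$ is then a batch of simulated values, and $f_Y$ returns a batch mean.

Let $G_j$ be the subgraph on $j$ and its ancestors, with $j$ as the target. Let $\rho_j$ be its number of live sets, so $\rho_Y=r$ and $\rho_j=1$ for a node without parents. Let $\ell$ be the largest shortest-path distance from a feature to $Y$.

**Theorem 4.1.** *The following hold for every graph $G$.*

1. *All do-Shapley values can be computed with exactly $\rho_j$ calls to each $f_j$, in total time $O(\sum_j\rho_jT_j)$.*
2. *There are integer-valued equations on which every correct deterministic algorithm calls $f_j$ at least $\rho_j$ times, for all $j$ simultaneously.*
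3. *The total number of calls satisfies $\sum_j\rho_j\le(\ell+1)r$.*

The proof appears in Appendix A. A class thus costs at most $\ell+1$ equation calls on average, however many features there are. On the complete DAG, simulating only the live nodes of each class takes $r(1+d/2)$ calls, while Theorem 4.1 uses $2r-1$. The price is storing the $\sum_j\rho_j$ outputs.

## 5 Identifiability

We now allow $G$ to have $e'$ bidirected edges, each representing an independent latent confounder of its endpoints. Every observed variable has a fixed finite state space with at least two states, and the states of $Y$ are real numbers. Latent state spaces are unrestricted. The instance $\mathbf x$ is arbitrary but fixed. A quantity is *identifiable* if it agrees on any two SCMs over $G$ that have the same strictly positive observational distribution.

**Definition 5.1 (Shields and bow nodes).** A feature $s$ *shields* a feature $i\ne s$ if every directed path from $i$ to $Y$ passes through $s$. Let $D(s)$ be the set of features that $s$ shields. We call $s$ a *bow node* if some path of bidirected edges joins $s$ to one of its children and avoids $D(s)$.

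**Theorem 5.2.** *For each feature $i$, the following are equivalent.*

1. *The value $\phi_i$ is identifiable.*
2. *The value $\nu(\{s\})$ is identifiable for every feature $s$ that does not shield $i$.*
3. *Every bow node shields $i$.*

*All bow nodes, and all features with identifiable do-Shapley value, can be found in $O((e+e')\log d)$ total time.*

No feature shields itself. Hence the whole vector $\phi$ is identifiable exactly when there is no bow node, and exactly when all singleton values are identifiable. This recovers the vector form of the theorem of Witter et al. (2026).

For individual features, the two criteria can be far apart. On the chain $1\to\cdots\to d\to Y$ with $d\leftrightarrow Y$, the singleton test fails, yet $\phi_1,\dots,\phi_{d-1}$ are all identifiable.

The requirement to avoid $D(s)$ also matters. Consider $1\to2\to3\to Y$ with $3\leftrightarrow1\leftrightarrow Y$. Node $3$ has a bidirected path to its child, so the condition of Jung et al. (2022) fails. That path passes through $1\in D(3)$, however, so there is no bow node and all values are identifiable.

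The necessity in Theorem 5.2 comes from a more general result.

**Theorem 5.3 (No cancellation).** *Let $\Lambda=\sum_{A\text{ live}}\lambda_A\nu(A)$ with fixed real coefficients. Then $\Lambda$ is identifiable if and only if $\nu(A)$ is identifiable whenever $\lambda_A\neq0$.*

*If this condition fails, fix any finite latent state spaces. For Lebesgue-almost every SCM with these spaces, some SCM over $G$, possibly with larger latent spaces, has the same positive observational distribution and a different value of $\Lambda$.*

So when the criterion rejects a feature, the ambiguity is present at almost every model. Both theorems are proved in Appendix B.

## 6 Generalizations

The criterion does not depend on the particular Shapley weights. For a nonempty $I\subseteq[d]$ and any weights $q_S>0$, define

$$\phi_I=\sum_{S\subseteq[d]\setminus I}q_S\sum_{J\subseteq I}(-1)^{|I\setminus J|}\nu(S\cup J).$$

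This family includes Shapley, Banzhaf, and Beta Shapley values, as well as the Shapley interaction index (Grabisch & Roubens, 1999).

**Theorem 6.1.** *The index $\phi_I$ is identifiable if and only if every bow node shields at least one member of $I$.*

The proof is in Appendix B. One consequence is that an interaction can be identifiable when no individual value is. Take $1\to3\to Y$ and $2\to4\to Y$, with $3\leftrightarrow Y$ and $4\leftrightarrow Y$. The bow nodes are $3$ and $4$. No feature is shielded by both, but $\phi_{\{1,2\}}$ is identifiable.

## Conclusion

We determined the cost of exact do-Shapley values on every graph, under access to either the value function or the structural equations. We also characterized which values and interactions are determined by observational data. The cost can still be exponential in $d$. Our lower bounds show that avoiding this requires approximation or further knowledge of the equations. The identifiability results are stated for finite state spaces and positive distributions, and we have not evaluated the algorithms empirically.

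## References

Bannister, M. J., DuBois, C., Eppstein, D., and Smyth, P. Windows into relational events: Data structures for contiguous subsequences of edges. *SODA*, 2013.

Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics*, 46:2623–2656, 2018.

Grabisch, M. and Roubens, M. An axiomatic approach to the concept of interaction among players in cooperative games. *International Journal of Game Theory*, 28:547–565, 1999.

Heskes, T., Sijben, E., Bucur, I. G., and Claassen, T. Causal Shapley values: Exploiting causal knowledge to explain individual predictions of complex models. *NeurIPS*, 2020.

Huang, Y. and Valtorta, M. Pearl's calculus of intervention is complete. *UAI*, 2006.

Jung, Y., Kasiviswanathan, S., Tian, J., Janzing, D., Blöbaum, P., and Bareinboim, E. On measuring causal contributions via do-interventions. *ICML*, 2022.

Laberge, G. and Pequignot, Y. Understanding interventional TreeSHAP: How and why it works. arXiv:2209.15123, 2022.

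Lengauer, T. and Tarjan, R. E. A fast algorithm for finding dominators in a flowgraph. *ACM TOPLAS*, 1:121–141, 1979.

Lundberg, S. M., et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2:56–67, 2020.

Parafita, Á., Garriga, T., Brando, A., and Cazorla, F. J. Practical do-Shapley explanations with estimand-agnostic causal inference. *NeurIPS*, 2025.

Pearl, J. *Causality*. Cambridge University Press, second edition, 2009.

Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

Sleator, D. D. and Tarjan, R. E. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

Tian, J. and Pearl, J. A general identification condition for causal effects. *AAAI*, 2002a.

Tian, J. and Pearl, J. On the testable implications of causal models with hidden variables. *UAI*, 2002b.

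Uno, T. A new approach to efficient enumeration by push-out amortization. arXiv:1407.3857, 2014.

Uribarri, G. and Matakos, A. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

Witter, R. T., Parafita, Á., Garriga, T., Muschalik, M., Fumagalli, F., Brando, A., and Rosenblatt, L. Exactly computing do-Shapley values. arXiv:2602.07203, 2026.

## A Delayed Proofs

**Proof of Lemma 3.1.** Every call satisfies three invariants:

- $A$ is live;
- $\partial A$ is the disjoint union of $B$ and $N$;
- every node of $N$ precedes every node of $A\cup B$.

They hold at the root. Let $j=\max N$. Then $j$ has a child in $A$, and its parents precede it and so lie outside $A\cup B$. Both recursive calls therefore preserve the invariants.

Associate with a call the coalitions $S$ satisfying $B\subseteq S$ and $S\cap A=\emptyset$. The root receives all coalitions, and the two children of a call divide its coalitions according to whether $j\in S$. At a leaf, $B=\partial A$, so by (1) the leaf receives exactly the class of $A$. This proves part 1, and shows that there are $r-1$ internal nodes.

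Start at the root or at a second child, with list $N$, and follow first branches. Each step removes one element from the list and adds none, so the walk visits exactly $|N|$ internal nodes. These walks partition the internal nodes, which proves part 2.

The root list is $\mathrm{Pa}(Y)$. On the path to the leaf $A=V$, each feature $j$ produces a distinct second child whose list contains $\mathrm{Pa}(j)$. Part 3 now follows from part 2. ∎

**Proof of Theorem 3.3.** Relabel the feature states so that $\mathbf x=0$. Given a live set $A$, define an SCM as follows. Nodes outside $A$ are constantly $1$. A node of $A$ equals $1$ exactly when all its parents in $A$ equal $1$ and all its parents outside $A$ equal $0$.

Suppose $Y=1$ under an intervention on $S$. Following paths in $A$ backward shows that all nodes of $A$ equal $1$ and all nodes of $\partial A$ equal $0$. Hence $S\cap A=\emptyset$ and $\partial A\subseteq S$. Conversely, these two conditions give $Y=1$ by induction in topological order. The game is therefore the indicator of the class of $A$, and $\phi_i=w_i(A)$.

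Let $A$ see $i$, so that $w_i(A)\ne0$. Let $q$ be the probability that the algorithm queries the class of $A$ when run on the SCM with $Y\equiv0$. With the same random choices, its runs on the two SCMs coincide unless it makes such a query. It therefore returns the wrong answer $0$ on the indicator game with probability at least $1-\delta-q$. This forces $q\ge1-2\delta$. Summing over the $r_i$ disjoint classes gives the bound. ∎

**Proof of Theorem 4.1.** *Part 1.* Let $\mathcal T_j$ be the recursion tree for $G_j$. As in Theorem 3.2, it can be built in $O(\rho_j)$ time. Processing the nodes $j$ in topological order, we label each leaf of $\mathcal T_j$ with the output of $f_j$ under that leaf's coalitions.

For each $k\in\mathrm{Pa}(j)$, extend the labeled tree $\mathcal T_k$ by a new root that has list $\{k\}$ and tests $k$. Its first child is a leaf with empty list and label $x_k$. Its second child is the root of $\mathcal T_k$. The extended tree returns the value of $k$ under any coalition.

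Traverse $\mathcal T_j$ while holding one pointer into each extended tree, starting at the roots. When the traversal branches on $m$, advance along the same branch every pointer whose node tests $m$. Restore the pointers on return.

We claim that the current list in $\mathcal T_j$ is always the union of the lists at the pointers. Initially both equal $\mathrm{Pa}(j)$. If $m$ is the maximum of the union, then a pointer tests $m$ exactly when its list contains $m$, and at least one does. Advancing these pointers removes $m$ from the union and, on the second branch, adds $\mathrm{Pa}(m)$. This proves the claim.

At a leaf of $\mathcal T_j$ the union is empty, so all pointers are at leaves. Every coalition reaching this leaf also reaches those leaves, and their labels are therefore the inputs of $f_j$. One call produces the new label. Each traversal step costs $O(1+|\mathrm{Pa}(j)|)$, so node $j$ takes $O(\rho_jT_j)$ time. Finally, run Algorithm 1 with the labels of $\mathcal T_Y$ as the query answers.

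*Part 2.* Use nonnegative integer states, labeled so that $\mathbf x=0$. Let $f_Y=0$, and let every other $f_j$ be injective with positive even values.

Whenever the feature equations are injective and positive, the input tuple of $f_j$ determines the class in $G_j$. Indeed, a parent with value $0$ was intervened on, and a positive value reveals that parent's own input tuple. Recursing recovers the live set. Since the class also determines the tuple, exactly $\rho_j$ input tuples occur at $j$.

Suppose a correct algorithm stops without calling $f_j$ on one of these tuples, $\tau$. Choose a coalition $S$ of proper ancestors of $j$ that produces $\tau$. We first arrange that the input of $f_Y$ under $S$ was never queried.

If $j=Y$, this already holds. Otherwise, redefine $f_j(\tau)$ to be a positive odd integer $\omega$, which preserves injectivity and positivity. A directed path from $j$ to $Y$ avoids $S$, and its intermediate equations are injective. Distinct choices of $\omega$ therefore give distinct inputs to $f_Y$ under $S$. The algorithm made finitely many calls, so some $\omega$ gives an input that was never queried.

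Now set $f_Y=1$ on that input. All answers received by the algorithm are unchanged, so it still returns $\phi=0$. But the game is now the indicator of the class of $S$, and by (2) every parent of $Y$ has nonzero value. This is a contradiction.

*Part 3.* For each $j$, fix a shortest directed path $\pi_j$ from $j$ to $Y$. If $A$ is live in $G_j$, then $A\cup\pi_j$ is live in $G$. If $\pi_j$ has $k$ edges, deleting the $k$ largest nodes of this union recovers $A$, and then $j=\max A$. So the $\rho_j$ of the nodes at distance $k$ sum to at most $r$. Now sum over $k=0,\dots,\ell$. ∎

## B Identifiability Criterion

### B.1 Background

Integrating out private noise describes an SCM by kernels $p_j(v_j\mid v_{\mathrm{Pa}(j)},u_j)$, where $u_j$ collects the latents on the bidirected edges at $j$. Conversely, any such kernels define an SCM. For $W\subseteq V$, put

$$Q[W](v)=\mathbb E_u\prod_{j\in W}p_j(v_j\mid v_{\mathrm{Pa}(j)},u_j).$$

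Then $Q[V]$ is the observational distribution, $Q[W]\ge Q[V]$, and $\sum_{v_W}Q[W]=1$. For a live set $A$,

$$\nu(A)=\sum_{v_A}v_Y\,Q[A](v),\qquad\text{where } v_j=x_j\text{ for } j\notin A. \tag{3}$$

Call a set *connected* if the bidirected edges inside it connect it. The maximal connected subsets of $W$ are its *C-components*. We use two facts of Tian & Pearl (2002b, Lemmas 1 and 2), which hold for positive observational distributions.

- **(Q1)** If $j\in W$ has no child in $W$, then $Q[W\setminus\{j\}]=\sum_{v_j}Q[W]$.
- **(Q2)** $Q[W]$ is the product of $Q[C]$ over the C-components $C$ of $W$, and each factor is determined by $Q[W]$.

The following is a version of the hedge of Shpitser & Pearl (2006), stated for sets of nodes.

**Definition B.1.** A *hedge* for a live set $A$ is a pair of nonempty connected sets $C\subseteq F$ such that $C\subseteq A$, $F\not\subseteq A$, and every node of $F\setminus C$ has a child in $F$. If one exists, $A$ is *hedged*.

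The next lemma is the usual soundness argument for the ID algorithm.

**Lemma B.2.** *If $A$ is not hedged, then $\nu(A)$ is identifiable.*

*Proof.* Let $C$ be a C-component of $A$. Choose an inclusion-minimal $F\supseteq C$ for which $Q[F]$ is identifiable, noting that $V$ is a candidate. By minimality and (Q2), $F$ is connected. By minimality and (Q1), every node of $F\setminus C$ has a child in $F$. Since $A$ is not hedged, $F\subseteq A$, and so $F=C$. Thus each $Q[C]$ is identifiable, and (Q2) and (3) finish the proof. ∎

### B.2 Ruling out cancellation

We first construct a perturbation that leaves the observational distribution fixed and has an explicit effect on every intervention.

**Lemma B.3.** *Let $(C,F)$ be a hedge for some live set. For each $j\in C$, let $h_j(v_j,v_{\mathrm{Pa}(j)})$ satisfy $\sum_{v_j}h_j=0$, and put $H=\prod_{j\in C}h_j$. Take any SCM with finite latent spaces and strictly positive kernels. For every sufficiently small $\varepsilon>0$, there is an SCM over $G$ such that, for all $W\subseteq V$,*

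$$Q'[W]=Q[W]+\varepsilon\,\mathbf 1[C\subseteq W,\ F\not\subseteq W]\;H\,Q[W\setminus C]. \tag{4}$$

*In particular, $Q'[V]=Q[V]$.*

*Proof.* We add one perturbation on $C$ and subtract a second, spread over $F$, that has the same observational effect.

*Step 1: local factors.* For each $k\in F\setminus C$, choose a child $\kappa(k)\in F$. Let $\alpha$ range over the joint states of $F\setminus C$, and for each $k$ choose a state $\alpha'_k\ne\alpha_k$. For $j\in F$, define

$$g_j^\alpha=\prod_{k:\,\kappa(k)=j}\mathbf 1[v_k=\alpha_k]\cdot
\begin{cases}h_j& j\in C,\\ p_j(\alpha_j\mid v_{\mathrm{Pa}(j)},u_j)\,\big(\mathbf 1[v_j=\alpha_j]-\mathbf 1[v_j=\alpha'_j]\big)& j\in F\setminus C.\end{cases}$$

Each $g_j^\alpha$ depends only on $(v_j,v_{\mathrm{Pa}(j)},u_j)$ and sums to zero over $v_j$. In the product over $j\in F$, the leading indicators force $\alpha=v_{F\setminus C}$. Hence

$$\sum_\alpha\prod_{j\in F}g_j^\alpha=H\prod_{j\in F\setminus C}p_j. \tag{5}$$

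*Step 2: random signs.* Given a connected set $K$, place independent uniform signs on the edges of a bidirected spanning tree of $K$. For $j\in K$, let $\sigma_j$ be the product of the signs on the tree edges at $j$. For $J\subseteq K$,

$$\mathbb E\prod_{j\in J}\sigma_j=\mathbf 1[J=\emptyset\text{ or }J=K]. \tag{6}$$

In these two cases, every sign occurs an even number of times. Otherwise some tree edge has exactly one endpoint in $J$, and its sign averages to zero.

Take one such family $(\sigma_j)$ for $C$, and one family $(\sigma_j^\alpha)$ for $F$ for each $\alpha$. Make the families independent of one another and of $u$. Append each sign to the latent variable on its edge, so that the graph is unchanged.

*Step 3: new kernels.* Fix $c\in C$. Let $\gamma_c=-1$, and $\gamma_j=1$ for $j\ne c$. Set

$$p'_j=p_j+\mathbf 1[j\in C]\,\varepsilon^{1/|C|}\sigma_jh_j+\mathbf 1[j\in F]\,\varepsilon^{1/|F|}\gamma_j\sum_\alpha\sigma^\alpha_jg_j^\alpha.$$

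These functions sum to one over $v_j$, and they are positive for small $\varepsilon$.

Expand $\prod_{j\in W}p'_j$ and average over the signs. By (6), a term survives only if each sign family is selected by all of its nodes or by none. The node $c$ belongs to every family and selects a single summand, so at most one family is selected. The average is therefore

$$\prod_{j\in W}p_j+\varepsilon\,\mathbf 1[C\subseteq W]\,H\prod_{j\in W\setminus C}p_j-\varepsilon\,\mathbf 1[F\subseteq W]\Big(\sum_\alpha\prod_{j\in F}g_j^\alpha\Big)\prod_{j\in W\setminus F}p_j.$$

Substituting (5) and averaging over $u$ gives (4). ∎

Next we choose the perturbation so that it isolates one class.

**Lemma B.4.** *Suppose $\lambda_A\ne0$ for some hedged $A$, and fix any finite latent spaces. Then for almost every SCM with these spaces, another SCM over $G$ has the same positive observational distribution and a different value of $\Lambda=\sum_A\lambda_A\nu(A)$.*

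*Proof.* Let $A^*$ be inclusion-maximal among the hedged live sets with nonzero coefficient, and let $(C,F)$ be a hedge for it. Let $x_Y$ denote any state of $Y$. For every $j\in V$, choose a state $z_j\ne x_j$. For $j\in A^*$, put

$$t_j=\prod_{k\in\mathrm{Pa}(j)\cap A^*}\mathbf 1[v_k=z_k],\qquad h_j=t_j\,\big(\mathbf 1[v_j=z_j]-\mathbf 1[v_j=x_j]\big).$$

Apply Lemma B.3, with the functions $h_j$ for $j\in C$, to a model $M$ with positive kernels. Both $Q[A]$ and $Q'[A]$ sum to one, so we may replace $v_Y$ by $v_Y-x_Y$ when taking differences in (3). Thus $\Lambda$ changes by $\varepsilon\Delta(M)$, where

$$\Delta(M)=\sum_{\substack{A\text{ live}\\ C\subseteq A,\ F\not\subseteq A}}\lambda_A\sum_{v_A}(v_Y-x_Y)\,H\,Q_M[A\setminus C], \tag{7}$$

and $v_j=x_j$ outside $A$.

The function $\Delta$ is a polynomial in the kernel entries and latent probabilities, which range over a product of simplices. If it is nonzero at one point of this set, even a boundary point, then it is nonzero almost everywhere. Almost every point also has positive kernels. It therefore suffices to find one model with $\Delta\ne0$.

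Consider the deterministic model $M^\circ$ that ignores the latents and has kernels

$$p_j^\circ=\begin{cases}\mathbf 1[v_j=x_j]+h_j& j\in A^*,\\ \mathbf 1[v_j=x_j]& j\notin A^*.\end{cases}$$

Fix $A$ in (7), and consider a nonzero term of the inner sum. Each $j\in A\cap A^*$ supplies a factor $h_j$ or $p_j^\circ$. Either factor vanishes unless $v_j\in\{x_j,z_j\}$, and equals $t_j$ when $v_j=z_j$. The factor $v_Y-x_Y$ therefore forces $v_Y=z_Y$.

Whenever $j\in A\cap A^*$ has $v_j=z_j$, we need $t_j=1$. Every parent $k\in A^*$ of $j$ then has $v_k=z_k$. Such a parent lies in $A$, because nodes outside $A$ take their $\mathbf x$ values. Following paths in $A^*$ backward from $Y$ shows that $A^*\subseteq A$ and $v=z$ on $A^*$. The remaining factors force $v=x$ on $A\setminus A^*$.

When $A^*\subseteq A$, this one assignment contributes $z_Y-x_Y$. So the inner sum equals $(z_Y-x_Y)\mathbf 1[A^*\subseteq A]$.

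Every $A$ in (7) is hedged by $(C,F)$. By maximality, those that strictly contain $A^*$ have coefficient zero. Hence

$$\Delta(M^\circ)=\lambda_{A^*}(z_Y-x_Y)\ne0.\qquad∎$$

**Proof of Theorem 5.3.** By Lemma B.2, and Lemma B.4 applied to a single class, $\nu(A)$ is identifiable exactly when $A$ is not hedged. If every class with nonzero coefficient is identifiable, so is $\Lambda$. Otherwise Lemma B.4 applies. ∎

### B.3 The graphical criterion

**Lemma B.5.** *Let $I\subseteq[d]$.*

1. *The live set $A(\{s\})$ sees exactly the features outside $D(s)$. If $s$ is a bow node, this set is hedged.*
2. *If a hedged live set sees every member of $I$, then some bow node shields no member of $I$.*

*Proof.* By definition, $A(\{s\})=V\setminus(D(s)\cup\{s\})$. All nodes of $D(s)$ precede $s$, so the children of $s$ lie in this set, and its boundary is $\{s\}$. This gives the first claim. If $s$ is a bow node, let $F$ be the node set of a simple bidirected path from $s$ to a child that avoids $D(s)$. Then $(F\setminus\{s\},F)$ is a hedge for $A(\{s\})$.

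For part 2, let $(C,F)$ be a hedge for a live set $A$ that sees every member of $I$. Let $s$ be the earliest node of $F\setminus A$. Any feature seen by $A$ has a directed path to $Y$ whose later nodes all lie in $A$. Since $s\notin A$, it shields no such feature. Thus $D(s)$ is disjoint from both $I$ and $A$.

The set $D(s)$ is also disjoint from $F\setminus A$, because its nodes precede $s$. Hence $F\cap D(s)=\emptyset$. Finally, $s\in F\setminus C$ has a child in $F$, and $F$ is connected. So $s$ is a bow node. ∎

**Proof of Theorem 6.1.** The coefficient of $\nu(A)$ in $\phi_I$ is the value of $\phi_I$ on the indicator of the class of $A$. If $A$ does not see some $i\in I$, this indicator does not depend on $i$, and the coefficient is zero.

If $A$ sees all of $I$, then $S\cup J$ can lie in the class only when $J=I\cap\partial A$. All contributing terms then have the same sign, and $S=\partial A\setminus I$ contributes. So the coefficient is nonzero.

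By Lemmas B.2 and B.4, $\phi_I$ is non-identifiable exactly when some hedged live set sees all of $I$. By Lemma B.5, this happens exactly when some bow node shields no member of $I$. ∎

**Proof of Theorem 5.2.** Theorem 6.1 with $I=\{i\}$ shows that statements 1 and 3 are equivalent.

Assume statement 1, and suppose $s$ does not shield $i$. Then $A(\{s\})$ sees $i$ and has nonzero weight in (2). Theorem 5.3 shows that $\nu(\{s\})$ is identifiable, which gives statement 2.

If statement 3 fails, some bow node $s$ does not shield $i$. By Lemmas B.5 and B.4, $\nu(\{s\})$ is not identifiable, so statement 2 fails.

It remains to bound the running time. Reverse the directed edges and compute the dominator tree rooted at $Y$, which takes $O(e\log d)$ time (Lengauer & Tarjan, 1979). The proper descendants of a feature $s$ in this tree are exactly $D(s)$.

Let $n=d+1$, and list the nodes in preorder twice, at positions $1,\dots,2n$. If $s$ first appears at position $t$, then $D(s)$ occupies positions $t+1,\dots,t+|D(s)|$. The window

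$$[\,t+|D(s)|+1,\ t+n\,]$$

therefore consists of exactly one copy of each node outside $D(s)$. Replace each bidirected edge by four edges joining the copies of its endpoints. Then $s$ is a bow node exactly when, within this window, it is connected to one of its children. This gives $e$ connectivity queries in total.

We answer them by a standard sweep, similar to those of Bannister et al. (2013). Insert the edges in order of their right endpoints, and give each edge a weight equal to its left endpoint. Maintain a maximum-weight spanning forest by discarding a lightest edge whenever a cycle forms.

Once the sweep has processed position $R$, two positions are connected within $[L,R]$ exactly when some path joins them using only weights at least $L$. This holds exactly when their path in the maximum-weight forest exists and has minimum weight at least $L$. Dynamic trees support links, cuts, connectivity tests, and path minima in $O(\log n)$ amortized time (Sleator & Tarjan, 1983). The $4e'$ insertions and $e$ queries thus take $O((e+e')\log d)$ time.

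By statement 3, the identifiable features form the intersection of $D(s)$ over all bow nodes $s$, or all of $[d]$ if there is no bow node. These sets are intervals in preorder, so intersecting them takes $O(d)$ further time. ∎
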